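# Parameter Complexity of Universal Variational Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational circuit that learns an unknown quantum circuit must store the wiring of its target in its angles. Here, we study how many trainable parameters this costs. For targets with $G=\mathrm{poly}(n)$ gates on $n$ qubits and a budget of $\Lambda G$ gates, where $\Lambda\ge\log^{1+\delta}n$, the optimal number of parameters is $\Theta(G+G\log n/\log\Lambda)$. At polylogarithmic overhead this is $\Theta(G\log n/\log\log n)$. The construction is exact and uses no ancillas. The lower bound is unconditional for $G\le n\,\mathrm{polylog}\,n$. For larger $G$, it assumes that the angles of the hypothesis move at most $\mathrm{poly}(\Lambda)$ times faster than those of the target. We also prove that $\Theta(G\log n)$ gates are necessary and sufficient when each target angle is copied into one gate. The main tool is a covering bound with only $O(\log\log N)$ bits per rotation for any $N$ observables measured along a circuit.

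## 1. Introduction

Variational quantum circuits are among the most widely studied models in quantum machine learning [1, 2]. One fixes a pattern of gates, called an ansatz, and trains its rotation angles. The number of gates sets the cost of running the model, and the number of parameters governs the cost of training it. When the wiring of the target is unknown, a single pattern has to accommodate every possible wiring.

Cai, Ye and Deng [3] built such a pattern to prove that quantum circuits are PAC learnable. Their ansatz represents every $n$-qubit circuit of $G=n^c$ gates using $O(nG)$ gates and parameters, and they suggested looking for more economical structures. For digitally programmed circuits the cost of unknown wiring is well understood. Following Shannon [4] and Valiant [5], Bera *et al.* [6] showed that universal quantum circuits over a finite gate set have size $\Theta(G\log n)$. Their lower bound counts program bits.

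This count fails for angles. By a volume argument, $p$ single-qubit rotations already prepare $p^{\Omega(p)}$ product states at constant pairwise trace distance. Thus $O(G)$ angles have room for the $O(G\log n)$ bits of a wiring diagram, and neither dimension counting nor covering in trace distance gives a bound beyond $\Omega(G)$. Can an ansatz hide the wiring in the low-order digits of its angles, and so be universal at almost no cost?

In this paper, we show that it can, but only by spending gates to read those digits, and we find the rate of exchange. More concretely, we prove four theorems:

1. An ancilla-free ansatz with $O(MG\log n)$ gates needs only $O(G+G\log n/\log M)$ parameters.
2. Once $M\ge\log^\delta n$, this is optimal for targets of nearly linear size. The bound applies even to approximate state preparation.
3. In the same range of $M$, it is optimal for targets of any polynomial size, among ansätze whose angles respond moderately to those of the target.
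4. The gate count $O(G\log n)$ is optimal among ansätze that, like the one in [3], copy each target angle into one gate.

## 2. Results

### 2.1. Notations and the setting

The elementary gates are $H$, CNOT and $R_x(t)=e^{-itX/2}$. A *layout* is a list of at most $G$ elementary gates on $n$ qubits, with the rotation angles left as independent variables $t=(t_1,t_2,\dots)$. We write $C(t)$ for its unitary, and $\mathcal C$ for the set of all such unitaries over all layouts and angles.

Throughout, $n\le G\le n^c$ for a constant $c$, and $n$ is sufficiently large. Implied constants may depend on $c$. Allowing arbitrary gates on a bounded number of qubits, as in [3], changes $G$ only by a constant factor.

An *ansatz* acts on the $n$ data qubits and any number of ancillas, and has the form

$$F(\theta)=V_S\,e^{-i\theta_{\nu(S)}A_S/2}\,V_{S-1}\cdots V_1\,e^{-i\theta_{\nu(1)}A_1/2}\,V_0,\qquad\theta\in\mathbb R^p. \tag{1}$$

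The $V_s$ are fixed unitaries, and the $A_s$ are fixed Hermitian operators with $A_s^2=I$. The surjection $\nu:\{1,\dots,S\}\to\{1,\dots,p\}$ assigns a parameter to each rotation, so rotations may share a parameter. An arbitrary tunable two-qubit gate fits this form with 15 rotations. We write $W_s(\theta)$ for the part of (1) from $V_0$ through $V_s$.

If $F$ is a circuit of $T$ one- and two-qubit gates, the rotations among them, then $p\le S\le T$. Our parameter lower bounds involve only $S$, so they treat fixed unitaries and ancillas as free.

We say that $F(\theta)$ *represents* $U$ if there is an ancilla state $|a\rangle$ such that $F(\theta)|\psi\rangle|0\rangle=U|\psi\rangle\otimes|a\rangle$ for all $|\psi\rangle$. Without ancillas this means equality up to a phase. The ansatz is *universal* if it represents every $U\in\mathcal C$.

**Definition 1.** A universal ansatz has *sensitivity at most $L$*, where $L\ge1$, if for every layout there is a map $t\mapsto\theta(t)$, defined on some nonempty open set, such that $F(\theta(t))$ represents $C(t)$ and

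$$\sum_{s=1}^S\big|\theta_{\nu(s)}(t)-\theta_{\nu(s)}(t')\big|\le L\,\|t-t'\|_1 .$$

It is *direct* if for every layout there are distinct rotations $s(1),s(2),\dots$ such that, for all $t$, it represents $C(t)$ when rotation $s(i)$ has angle $t_i$ and all other angles are held at values depending only on the layout.

A direct ansatz has sensitivity at most 1, and the ansatz of [3] is direct. Every universal ansatz has some finite sensitivity, because a semialgebraic choice of the half-angle sines and cosines is smooth on an open set. A closely related sensitivity, for a single target angle, appears in [7].

### 2.2. A family of small universal variational circuits

**Theorem 1.** *For every $M\ge2$ there is a direct universal ansatz without ancillas such that*

$$T=O(MG\log n),\qquad p=O\Big(G+\frac{G\log n}{\log M}\Big).$$

*It uses only $H$ gates, fixed and tunable $R_x$ gates, and CNOT gates controlled by the first qubit.*

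*Proof.* The idea is to move the qubits needed next into smaller and smaller registers, as in classical oblivious simulation [8, 9]. All moves are swaps that are later undone, so the registers can consist of data qubits. Several swaps are then made to share one angle.

A *switch* is a gate $H^z$ or $\mathrm{CNOT}^z$ with an adjustable bit $z$. Three switches make an optional SWAP. A *free rotation* is an $R_x$ gate with its own parameter. Put $h=\lfloor\log_2(n/16)\rfloor$, and choose disjoint sets of qubits $B_0,\dots,B_h$ with $|B_l|=8\cdot2^l$. We build a level-$l$ block $K_l$ that can implement any layout of at most $2^l$ gates on $B_l$, acting as the identity on all other qubits.

The block $K_0$ contains a switch for every $H$ and CNOT on $B_0$, and a free rotation on every qubit of $B_0$.

For $l\ge1$, Proposition 2 in Appendix A gives a bipartite graph between $B_l$ and $B_{l-1}$ with $O(2^l)$ edges, in which every set of at most $2^l$ vertices of $B_l$ can be matched into $B_{l-1}$. Let $E_l$ contain an optional SWAP for each edge. Define

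$$K_l=(E_lK_{l-1}E_l)(E_lK_{l-1}E_l),$$

where all copies are set independently.

Given a layout on $B_l$, split it into two halves of at most $2^{l-1}$ gates. A half $C'$ touches at most $2^l$ qubits. Match them into $B_{l-1}$, and let $\Sigma$ be the product of the corresponding disjoint SWAPs. Then $\Sigma C'\Sigma$ is a layout on $B_{l-1}$, so $E_lK_{l-1}E_l$ can implement $\Sigma(\Sigma C'\Sigma)\Sigma=C'$. This completes the induction. The number of switches obeys $w_l=2w_{l-1}+O(2^l)$. Hence $K_h$ has $O(n\log n)$ switches and $O(n)$ free rotations.

Now divide an arbitrary layout into $\lceil G/2^h\rceil=O(G/n)$ batches of at most $2^h$ gates. Each batch touches at most $2^{h+1}\le|B_h|$ qubits. Move them into $B_h$ with the permutation network of Lemma 1, apply $K_h$, and move them back with a second network. The whole circuit has $O(G\log n)$ switches and $O(G)$ free rotations. The switch settings depend only on the layout, and each target angle is copied into one free rotation.

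Finally, divide the switches into groups of at most $r=\lceil\log_6M\rceil$. By Proposition 3, one parameter can set all the switches in a group, at a cost of $O(6^r)=O(M)$ gates per switch. This gives the stated counts. As in [3], the identities $\mathrm{CNOT}_{i1}=H_1H_i\,\mathrm{CNOT}_{1i}\,H_1H_i$ and $\mathrm{CNOT}_{ij}=(\mathrm{CNOT}_{1j}\mathrm{CNOT}_{i1})^2$ move all controls to the first qubit at constant overhead. ∎

Taking $M=2$ and giving every rotation its own parameter reduces the $O(nG)$ gates of [3] to $O(G\log n)$, with the same qubits, gate set and connectivity. Taking $M=n^\delta$ gives $O(G)$ parameters.

### 2.3. Lower bounds on the number of parameters

Fix an input state $\rho$ of the data qubits, the ancillas and a finite-dimensional reference system. A *test* is a pair $(s,O)$, where $0\le s\le S$ and $O$ is Hermitian with $\|O\|\le1$. Its value is $\operatorname{tr}(OW_s(\theta)\rho W_s(\theta)^\dagger)$. For a list of $N$ tests, let $f(\theta)\in\mathbb R^N$ be the vector of values. Both parameter bounds rest on the following proposition, proved in Appendix B.

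**Proposition 1.** *For every $\gamma\in(0,1]$ there is a set $\mathcal N\subset\mathbb R^N$ such that every $f(\theta)$ is within $\ell_\infty$ distance $\gamma$ of $\mathcal N$, and*

$$\ln|\mathcal N|\le p\ln\Big(1+\frac{S\ln(2N+1)}{p\gamma^2}\Big)+8p. \tag{2}$$

*Consequently, if $\ln(2N+1)\le\beta\gamma^2\ln n$ and $\ln|\mathcal N|=\Omega(G\log n)$, then*

$$p=\Omega\Big(\frac{G\log n}{\log(2+\beta S/G)}\Big). \tag{3}$$

For $S=p$ and constant $\gamma$, the bound (2) spends $O(\log\log N)$ bits per angle, whatever the number of qubits. Rounding each angle separately, as in [3], spends $\Theta(\log S)$ bits. It remains to find a short list of tests that reveals the wiring. For small targets, measurements of the output suffice.

**Theorem 2.** *Let $n\le G\le n^{3/2}$. Suppose that for every $U\in\mathcal C$ there is a $\theta$ for which the data qubits of $F(\theta)|0^n\rangle|0\rangle$ are within trace distance $1/8$ of $U|0^n\rangle$. Then*

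$$p=\Omega\Big(\frac{G\log n}{\log(2+S/n)}\Big).$$

*Proof.* Put $m=\lfloor n/2\rfloor$ and $r=\lfloor G/n\rfloor$. Let $J=(J_1,\dots,J_m)$ be a tuple of $r$-element subsets of $\{1,\dots,m\}$. Apply $H$ to the first $m$ qubits, and then, for every $i$, a CNOT from each qubit of $J_i$ to qubit $m+i$. This uses $m(r+1)\le G$ gates.

Take the all-zero input, and test the final state with the $N=m\binom mr$ observables

$$Z_{m+i}\prod_{j\in R}Z_j,\qquad 1\le i\le m,\quad R\subseteq\{1,\dots,m\},\quad |R|=r.$$

In the target state, this observable has expectation 1 if $R=J_i$ and 0 otherwise. A trace distance of $1/8$ changes an expectation by at most $1/4$. The vectors $f(\theta)$ chosen for two different tuples therefore differ by at least $1/2$ in some coordinate.

With $\gamma=1/5$, no point of $\mathcal N$ covers two of these vectors. Since $r\le\sqrt n$,

$$\ln|\mathcal N|\ge m\ln\binom mr\ge mr\ln(m/r)=\Omega(G\log n).$$

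Now apply (3) with $\beta=O(r)=O(G/n)$. ∎

The hypothesis of Theorem 2 is necessary for learning $\mathcal C$ to risk $1/8$ in the model of [3], since the input distribution may be concentrated on $|0^n\rangle$. For $G\le n\,\mathrm{polylog}\,n$, the theorem and $p\le S$ give $S=\Omega(G\log n/\log\log n)$. In this range, no fixed architecture of $O(G)$ freely tunable two-qubit gates can learn $\mathcal C$.

The argument weakens as $G/n$ grows, because it uses too many tests. For deeper targets we place the tests inside the ansatz.

**Theorem 3.** *Every universal ansatz has $p=\Omega(G)$. If its sensitivity is at most $L$, then*

$$p=\Omega\Big(G+\frac{G\log n}{\log(2+LS/G)}\Big).$$

*Proof.* The idea is that, to follow a small rotation of the target, the ansatz must contain a gate whose generator is correlated with the target's generator. These correlations are the values of polynomially many tests, and they reveal $\Omega(G\log n)$ bits about the layout.

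Put $b=\lceil c\rceil+4$ and $g=\lfloor G/(2b)\rfloor$. Let $\mathcal P$ be the set of products of $X$ operators on exactly $b$ data qubits. A rotation about $P\in\mathcal P$ takes one $R_x$ gate and $2b-2$ CNOTs. Thus every $g$-element set $J=\{P_1,\dots,P_g\}\subset\mathcal P$ gives a layout

$$C_J(t)=\prod_{i=1}^g e^{-it_iP_i/2}.$$

The $P_i$ are traceless and linearly independent, so the channels of $C_J(t)$ for small $t$ form a $g$-dimensional manifold. The channel that $F(\theta)$ induces on the data qubits is a smooth function of $\theta\in\mathbb R^p$. Hence $p\ge g=\Omega(G)$.

This proves the theorem if $LS>nG$. Assume from now on that $LS\le nG$. Since $S\ge g$, we have $L=O(n)$ and $L^2S=O(n^{c+2})$. For large $n$ it follows that

$$9L^2S\le|\mathcal P|/n. \tag{4}$$

Let the data qubits be maximally entangled with an $n$-qubit reference, with the ancillas in $|0\rangle$. For $1\le s\le S$ and $P\in\mathcal P$, take the test $(s-1,A_s\otimes P)$, where $P$ acts on the reference. As $P^{\mathsf T}=P$, its value is

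$$f_{s,P}(\theta)=2^{-n}\operatorname{tr}(Q_sP),\qquad Q_s=\langle0|W_{s-1}(\theta)^\dagger A_sW_{s-1}(\theta)|0\rangle. \tag{5}$$

Here $Q_s$ is a Hermitian operator on the data qubits with $\|Q_s\|\le1$. Orthogonality of Pauli operators gives

$$\sum_{P\in\mathcal P}f_{s,P}(\theta)^2\le1\quad\text{for every }s. \tag{6}$$

Fix $J$ and a point $t$ in the open set of Definition 1, and put $\theta_J=\theta(t)$. Increase $t_i$ by a small $\Delta>0$. The parameters change to $\theta'$, and rotation $s$ changes by an angle $d_s$, where $\sum_s|d_s|\le L\Delta$. With all $W_s$ evaluated at $\theta_J$,

$$F(\theta_J)^\dagger F(\theta')=\prod_{s=S}^{1}\exp\big(-id_sW_{s-1}^\dagger A_sW_{s-1}/2\big).$$

Take the matrix element in the ancilla state $|0\rangle$. Writing $\lambda$ for the overlap of the two final ancilla states, we obtain

$$\lambda\,e^{-i\Delta P_i/2}=I-\frac i2\sum_sd_sQ_s+O(L^2\Delta^2). \tag{7}$$

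The trace of (7) shows that $\lambda\to1$ as $\Delta\to0$. Multiplying by $P_i$ and taking the normalized trace gives

$$|\lambda|\sin(\Delta/2)\le\frac{L\Delta}{2}\max_s|f_{s,P_i}(\theta_J)|+O(L^2\Delta^2).$$

Dividing by $\Delta$ and letting $\Delta\to0$, we conclude that

$$\max_s|f_{s,P}(\theta_J)|\ge1/L\quad\text{for every }P\in J. \tag{8}$$

Apply Proposition 1 with $\gamma=1/(3L)$. For $v\in\mathcal N$, put $\mathcal P_v=\{P:\max_s|v_{s,P}|\ge2\gamma\}$. Suppose that $v$ covers $f(\theta_J)$. Then $J\subseteq\mathcal P_v$ by (8). Also, every $P\in\mathcal P_v$ has $|f_{s,P}(\theta_J)|\ge\gamma$ for some $s$, so (6) and (4) give

$$|\mathcal P_v|\le S/\gamma^2\le|\mathcal P|/n.$$

A single $v$ therefore serves at most a fraction $n^{-g}$ of the sets $J$. Hence $\ln|\mathcal N|\ge g\ln n$.

There are $N=S|\mathcal P|=n^{O(1)}$ tests, so (3) applies with $\beta=O(L^2)$. Finally, $S=\Omega(G)$ implies $\log(2+L^2S/G)=O(\log(2+LS/G))$. ∎

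Together, the three theorems determine the tradeoff.

**Corollary 1.** *Fix $\delta>0$ and $a\ge1$, and let $\Lambda\ge\log^{1+\delta}n$. Consider the universal ansätze with at most $\Lambda G$ gates. If $G>n\Lambda^a$, consider only those of sensitivity at most $\Lambda^a$. The smallest number of parameters among them is*

$$\Theta\Big(G+\frac{G\log n}{\log\Lambda}\Big).$$

*Proof.* For the upper bound, use Theorem 1 with $M$ a small constant multiple of $\Lambda/\log n$. Then $\log M=\Omega(\log\Lambda)$.

For the lower bound, use Theorem 3 if $G>n\Lambda^a$. Otherwise $S/n\le\Lambda^{a+1}$, and for $G\le n^{3/2}$ the claim follows from Theorem 2 and $p=\Omega(G)$. In the remaining case $n^{3/2}<G\le n\Lambda^a$, we have $\log\Lambda=\Omega(\log n)$, and $p=\Omega(G)$ suffices. ∎

### 2.4. A lower bound on the number of gates

For direct ansätze, the smallest gate count in Theorem 1 is optimal.

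**Theorem 4.** *Every direct universal ansatz made of $T$ one- and two-qubit gates has $T=\Omega(G\log n)$, even with ancillas.*

*Proof.* We adapt the information-transfer argument for oblivious RAM [10, 11]. A *link* is a segment of a qubit's wire between two consecutive gates on that qubit. There are at most $2T$ links. We will find $\Omega(G)$ new links at each of $\Omega(\log n)$ scales.

Fix $k=4^j$ with $1\le j\le\log_4(n/14)$, and put $Y_*=Y_1\cdots Y_k$. A *round* consists of Pauli rotations about

$$X_1,\dots,X_k,\quad Y_*,\quad Z_1,\dots,Z_k,\quad Y_*,$$

in this order. It takes at most $14k$ elementary gates, where the $R_x$ gates used for changes of basis are held at $\pm\pi/2$. Consider the layout with $\lfloor G/(14k)\rfloor\ge G/(28k)$ rounds. The *slot* of a Pauli rotation is the ansatz gate that receives its angle.

*Order of the slots.* Consider a rotation about $P$ with slot $s$, and let $C_<$ be the product of the earlier Pauli rotations of the target. Changing its angle by $\Delta$ gives, as in (7),

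$$\cos(\Delta/2)I-i\sin(\Delta/2)Q_s=\lambda(\Delta)\,C_<^\dagger e^{-i\Delta P/2}C_<.$$

Taking the trace shows that $\lambda$ is differentiable at 0 with $\lambda(0)=1$. Differentiating gives $Q_s=C_<^\dagger PC_<+\mu I$, and $\mu$ is real because $Q_s$ is Hermitian. Since $P$ has eigenvalues $\pm1$ and $\|Q_s\|\le1$, we have $\mu=0$. Thus

$$Q_s=C_<^\dagger PC_<. \tag{9}$$

Suppose that an earlier generator $P'$ anticommutes with $P$, and set all other Pauli angles to zero. The right side of (9) then depends on the angle of $P'$. The left side depends only on gates before slot $s$, so the slot of $P'$ comes first. Since $Y_*$ anticommutes with all of $X_1,\dots,X_k,Z_1,\dots,Z_k$, the groups of slots occur in the same order as in the target.

For each round, let $I_X$ be the interval of ansatz gates from its first $X$ slot through its first $Y_*$ slot. Let $I_Z$ run from the next gate through its last $Z$ slot. The intervals $I_X\cup I_Z$ of different rounds are disjoint.

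*Links in one round.* Set the $X$ angles of this round to $\pi z$, where $z\in\{0,1\}^k$, and all other Pauli angles to zero. Run the ansatz on the all-zero input. By (9), the state just before the slot $s$ of $Z_i$ is an eigenvector of $A_s$ with eigenvalue $(-1)^{z_i}$.

Let $\rho_z$ be the reduced state, at the end of $I_X$, of the qubits touched in $I_Z$. The gates in $I_Z$ do not depend on $z$, so the support projectors $\Pi_z$ of these states are mutually orthogonal. Suppose that $m$ of these qubits are also touched in $I_X$. The state $\tau$ of the others does not depend on $z$. The standard inequality $\rho_{AB}\le(\dim A)\,I_A\otimes\rho_B$ gives

$$2^k=\sum_z\operatorname{tr}(\Pi_z\rho_z)\le2^m\operatorname{tr}(I\otimes\tau)=4^m.$$

Hence at least $k/2$ links run from $I_X$ to $I_Z$. Mark exactly $k/2$ of them.

*Counting over scales.* The links marked for this round all cross the boundary between $I_X$ and $I_Z$. At each smaller scale $k'$, this boundary lies inside the interval of at most one round. Thus at most $\sum_{k'<k}k'/2\le k/6$ of these links were marked at smaller scales. Each round contributes at least $k/3$ new links, and each scale at least $G/84$. Therefore $2T\ge(G/84)\lfloor\log_4(n/14)\rfloor$. ∎

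We now compare these results with earlier work. The construction of Bera *et al.* [6] also has size $O(G\log n)$, but it treats finite gate sets and uses additional qubits, and its lower bound applies to programs made of bits. Theorem 1 works in place and trades gates for parameters, while Theorems 2–4 allow angles of unlimited precision. He and Yang [12] bound a different resource, the quantum memory needed to program low-depth circuits. Ref. [13] minimizes the number of parametrized rotations in one given parametrized Clifford circuit. Armaos and Argiriou [7] use first-order expansions like (7) to bound the CNOT count of one given evolution. To our knowledge, no bound above $\Omega(G)$ was previously known for the parameters of a universal ansatz.

Proposition 1 should also be distinguished from the covering bounds behind generalization estimates [3, 14], which cost $\log S$ bits per angle. Those hold for all inputs at once, and Ref. [15] reports that the logarithm is necessary in generalization bounds. Our saving comes from fixing the input and the list of tests.

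## 3. Discussion

Theorem 1 improves the learning guarantee of [3]. Their discretization argument, with grid spacing of order $\epsilon/S$, shows that $O(\epsilon^{-2}p\log(S/\epsilon))$ samples suffice for empirical risk minimization at constant confidence. With $M=n^\delta$ this is $O(\epsilon^{-2}G\log(n/\epsilon))$, a saving of a factor $n$. Comparable bounds were known for learners that search over architectures [14]. Here only the angles of one fixed circuit are tuned. We make no claim that tuning them is computationally easy.

Two gaps remain. First, for $G=n^c$ with $c>1$, our superlinear parameter bound needs a bound on the sensitivity. We have not excluded an ansatz with $O(G)$ parameters and $Gn^{o(1)}$ gates in this range, although Theorem 3 forces its sensitivity to be $n^{\Omega(1)}$. Second, for ansätze that are not direct, the smallest gate count at $G=n$ is located only between $n\log n/\log\log n$ and $n\log n$, up to constants.

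In summary, an ansatz with gate overhead $\Lambda$ can use $\Theta(\log\Lambda)$ bits of wiring information per parameter, under the conditions of Corollary 1, until it reaches the dimension bound $\Theta(G)$. Under the same conditions, reaching that bound requires a polynomial overhead in gates, and any polynomial overhead suffices.

## References

1. J. Biamonte *et al.*, Quantum machine learning, *Nature* **549**, 195 (2017).
2. M. Cerezo *et al.*, Variational quantum algorithms, *Nat. Rev. Phys.* **3**, 625 (2021).
3. H. Cai, Q. Ye and D.-L. Deng, Sample complexity of learning parametric quantum circuits, arXiv:2107.09078.
4. C. E. Shannon, Memory requirements in a telephone exchange, *Bell Syst. Tech. J.* **29**, 343 (1950).
5. L. G. Valiant, Universal circuits (preliminary report), *Proc. STOC*, 196 (1976).
6. D. Bera, S. Fenner, F. Green and S. Homer, Universal quantum circuits, arXiv:0804.2429.
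7. V. Armaos and A. A. Argiriou, Exponential separations in the cost of parameterized quantum circuits, arXiv:2612.32160.
8. N. Pippenger and M. J. Fischer, Relations among complexity measures, *J. ACM* **26**, 361 (1979).
9. O. Goldreich and R. Ostrovsky, Software protection and simulation on oblivious RAMs, *J. ACM* **43**, 431 (1996).
10. K. G. Larsen and J. B. Nielsen, Yes, there is an oblivious RAM lower bound!, *Proc. CRYPTO* (2018).
11. P. Hubáček, M. Koucký, K. Král and V. Slívová, Stronger lower bounds for online ORAM, *Proc. TCC* (2019).
12. E. He and Y. Yang, Resource quantification for programming low-depth quantum circuits, arXiv:2509.09642.
13. V. Vandaele, S. Perdrix and C. Vuillot, Optimal number of parametrized rotations and Hadamard gates in parametrized Clifford circuits with non-repeated parameters, arXiv:2407.07846.
14. M. C. Caro *et al.*, Generalization in quantum machine learning from few training data, *Nat. Commun.* **13**, 4919 (2022).
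15. S. Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141, Section 10.30.1.
16. A. Waksman, A permutation network, *J. ACM* **15**, 159 (1968).
17. B. Beauquier and E. Darrot, On arbitrary size Waksman networks and their vulnerability, *Parallel Process. Lett.* **12**, 287 (2002).
18. M. S. Pinsker, On the complexity of a concentrator, *Proc. 7th Int. Teletraffic Congress* (1973).
19. R. B. Griffiths and C.-S. Niu, Semiclassical Fourier transform for quantum computation, *Phys. Rev. Lett.* **76**, 3228 (1996).
20. S. Aaronson, Limitations of quantum advice and one-way communication, *Theory Comput.* **1**, 1 (2005).
21. S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak, Online learning of quantum states, arXiv:1802.09025.
22. M. Herbster and M. K. Warmuth, Tracking the best expert, *Mach. Learn.* **32**, 151 (1998).
23. X. Chen *et al.*, Adaptive online learning of quantum states, arXiv:2206.00220.

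## Appendix A. Routing and decoding

We quote one result on permutation networks.

**Lemma 1** ([16, 17]). *For every $n$ there is a sequence of $O(n\log n)$ transpositions of $\{1,\dots,n\}$ such that every permutation is the product of a subsequence.*

The next proposition is Pinsker's concentrator argument [18], with the constants we need.

**Proposition 2.** *For every $m\ge4$ there is a bipartite graph with $2m$ left vertices, $m$ right vertices and at most $10m$ edges, in which every set of at most $m/4$ left vertices can be matched into the right side.*

*Proof.* Let each left vertex choose five right neighbours independently and uniformly. If Hall's condition fails for a set of $s\le m/4$ left vertices, then all their choices lie in some set of $s$ right vertices. The probability of a failure is at most

$$\sum_{1\le s\le m/4}\binom{2m}{s}\binom ms\Big(\frac sm\Big)^{5s}\le\sum_{1\le s\le m/4}\Big(\frac{2e^2s^3}{m^3}\Big)^s\le\sum_{s\ge1}\Big(\frac{e^2}{32}\Big)^s<1.\qquad∎$$

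We read the digits of an angle in the order used by the semiclassical Fourier transform [19], but without measurements or ancillas.

**Proposition 3.** *For $z\in\{0,1\}^r$, put $\phi_z=2^{1-r}\pi\sum_{i=0}^{r-1}2^iz_i$. For each $0\le j<r$ and $U\in\{X,H,\mathrm{CNOT}\}$, there is a circuit on the qubits of $U$ that equals $U^{z_j}$ up to a phase at $\phi=\phi_z$, for every $z$. It consists of $O(6^r)$ fixed elementary gates and copies of $R_x(\phi)$.*

*Proof.* We ignore global phases. For a bit $y$ and a fixed angle $\alpha$,

$$R_x(\alpha y)=R_x(\alpha/2)\,HX^yH\,R_x(-\alpha/2)\,HX^yH. \tag{A.1}$$

Since $2^{r-1-j}\phi_z\equiv\pi z_j+\pi\sum_{i<j}2^{i-j}z_i\pmod{2\pi}$, we also have

$$X^{z_j}=R_x(\phi_z)^{2^{r-1-j}}\prod_{i<j}R_x(-2^{i-j}\pi z_i).$$

Together these identities define circuits for $X^{z_j}$ by induction on $j$. Their sizes satisfy $u_j\le2^{r-1}+\sum_{i<j}(2u_i+6)$, so $u_j+3\le3^j(2^{r-1}+3)=O(6^r)$.

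The gate $H$ is conjugate to $X$ by a fixed one-qubit unitary, which handles $H^{z_j}$. For CNOT with control 1 and target 2,

$$\mathrm{CNOT}^y=e^{-i\pi yZ_1/4}\,e^{-i\pi yX_2/4}\,e^{i\pi yZ_1X_2/4}.$$

Each factor is a fixed Clifford conjugate of $R_x(\pm\pi y/2)$, which (A.1) supplies. ∎

## Appendix B. The covering bound

We describe $f(\theta)$ by coarsely rounded angles and a short list of corrections. Describing a state by the mistakes of a learner goes back to Aaronson [20], and the correction step below is the matrix multiplicative weights update used in [21]. The mixing step is in the spirit of algorithms that track a changing target [22, 23]. We mix only along the generator of the current gate, which makes the cost independent of the dimension.

*Proof of Proposition 1.* Put

$$q=\Big\lceil\frac{S\ln(2N+1)}{p\gamma^2}\Big\rceil,\qquad\eta=\frac{\pi}{2q}.$$

The states $\rho_s=W_s(\theta)\rho W_s(\theta)^\dagger$ are $2\pi$-periodic in each parameter. We may therefore assume that $|\theta_j-\tilde\theta_j|\le2\eta$ for all $j$, where $\tilde\theta_j\in\{2\pi k/q:0\le k<q\}$.

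For $s=0,\dots,S$ we maintain a full-rank estimate $\sigma$ of $\rho_s$. We follow the relative entropy $D(\rho_s\|\sigma)=\operatorname{tr}\rho_s(\ln\rho_s-\ln\sigma)$, which is always nonnegative.

*Initialization.* Let $\sigma=e^{-\eta/2}\rho_0+(1-e^{-\eta/2})I/d$, where $d$ is the total dimension. This state does not depend on $\theta$, and $D(\rho_0\|\sigma)\le\eta/2$.

*Propagation.* To pass from time $s-1$ to time $s$, put $\tilde U=V_se^{-i\tilde\theta_{\nu(s)}A_s/2}$ and replace $\sigma$ by

$$\sigma'=\tilde U\,\frac{\sigma+\eta A_s\sigma A_s}{1+\eta}\,\tilde U^\dagger.$$

The true state evolves by $U=\tilde UR$, where $R=\cos u\,I-i\sin u\,A_s$ and $|u|\le\eta$. For every vector $v$, the triangle and Cauchy–Schwarz inequalities give

$$\|\sigma^{1/2}R^\dagger v\|^2\le\big(\|\sigma^{1/2}v\|+\eta\|\sigma^{1/2}A_sv\|\big)^2\le(1+\eta)\,\langle v|\sigma+\eta A_s\sigma A_s|v\rangle.$$

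Thus $U\sigma U^\dagger\le(1+\eta)^2\sigma'$. By operator monotonicity of the logarithm and unitary invariance of $D$,

$$D(\rho_s\|\sigma')\le D(\rho_{s-1}\|\sigma)+2\eta. \tag{B.1}$$

*Correction.* At time $s$, suppose that a test $(s,O)$ and a sign $\xi=\pm1$ satisfy $\xi\operatorname{tr}O(\rho_s-\sigma)>\gamma$. Record the test and the sign, and replace $\sigma$ by

$$\sigma'=\exp(\ln\sigma+\xi\gamma O)/\mathcal Z,$$

where $\mathcal Z$ normalizes the trace. The Golden–Thompson inequality and Hoeffding's lemma give

$$\mathcal Z\le\operatorname{tr}(\sigma e^{\xi\gamma O})\le\exp\big(\xi\gamma\operatorname{tr}(O\sigma)+\gamma^2/2\big).$$

Therefore

$$D(\rho_s\|\sigma')-D(\rho_s\|\sigma)=\ln\mathcal Z-\xi\gamma\operatorname{tr}(O\rho_s)\le-\gamma^2/2. \tag{B.2}$$

Repeat until no such test remains, which happens because $D\ge0$. Then output $\operatorname{tr}(O\sigma)$ for every test $(s,O)$ and move to the next time. Every output is within $\gamma$ of the true value. Let $\mathcal N$ be the set of output vectors obtained as $\theta$ varies.

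*Counting.* The initial relative entropy and all increases in (B.1) total at most $\eta/2+2\eta S\le4S/q$. By (B.2), the number of corrections is at most

$$\frac{8S}{q\gamma^2}\le\frac{8p}{\ln(2N+1)}.$$

Each record has $2N$ possible values. Padding with blanks shows that there are at most $e^{8p}$ possible lists. Each test specifies its own time, so $\tilde\theta$ and the list determine every estimate, and hence the output vector. Thus $|\mathcal N|\le q^pe^{8p}$, which proves (2).

For the last assertion, suppose that $\ln|\mathcal N|\ge\kappa G\ln n$ for a constant $\kappa>0$, and put $y=G\ln n/p$. Dividing (2) by $p$ gives

$$\kappa y\le\ln(1+y\beta S/G)+8\le\ln(1+y)+\ln(1+\beta S/G)+8.$$

Since $\ln(1+y)\le\kappa y/2+O(1)$, we obtain $y=O(\log(2+\beta S/G))$, which is (3). ∎
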